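# A Sharp Speed–Accuracy Law for Multi-Target Tracking on Cellular Sheaves of Bounded Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-target tracking on a cellular sheaf asks a heterogeneous team to follow the harmonic extension of the target states. This work determines how much speed that task requires. The agents are first order and fully actuated, their disturbances are bounded, the graph is undirected, and the relative cohomology is trivial. A saturated sheaf Laplacian law is shown to minimize the worst-case growth rate of the energy-norm tracking error among all controllers, including centralized ones. Suppose further that the agents' restriction maps are isometric embeddings followed by edge weights of condition number at most $\kappa$. If the agents are $s$ times faster than the targets, then the squared growth rate per unit of target-link weight is $O(s^{-\beta})$, where $\beta=4\sqrt\kappa/(\sqrt\kappa-1)^2$, regardless of the graph and the state dimensions. For $N$ agents with bounded degrees and comparable weights, a speed ratio $O(N^{(\sqrt\kappa-1)^2/(\kappa+1)})$ suffices for exact tracking. One family of networks attains both bounds up to constants. Finally, for a finite library of linear relative-position sensors, possibly rank deficient, an explicit matrix condition is shown to be necessary and sufficient for a size-independent law.

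## I. Introduction

Leader–follower coordination on graphs rests on the maximum principle. With scalar edge weights, the desired state of each follower is a convex combination of the leader states (e.g., [1]). It therefore never moves faster than the fastest leader, and a discontinuous local law can track it once the control amplitude exceeds the leader speed (e.g., [2]). The required speed does not depend on the size of the team.

Heterogeneous teams fall outside this setting. Sensors whose accuracy depends on direction lead to matrix weights (e.g., [3], [4]), and agents with different state spaces lead to cellular sheaves (e.g., [5], [6]). Hanks et al. [7] posed multi-target tracking as the problem of following a harmonic extension on a sheaf. They proved ultimate boundedness of the error under a cohomological condition and a sufficiently large gain. Switching topologies were treated in [8]. Neither work constrains the control inputs.

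A maximum modulus principle is known for orthogonal restriction maps [5], but none should be expected in general. The continuum analogue of a matrix-weighted graph is an elliptic system, and such systems can have unbounded solutions (e.g., [9], [10]). Thus, trivial relative cohomology makes the tracking objective well defined, but does not say whether vehicles of limited speed can follow it. Whether the framework scales depends on how much faster than the targets the agents must be, and on what is lost when they are slower than that.

### Contributions

This work answers both questions for fully actuated first-order agents with bounded disturbances on undirected graphs, assuming trivial relative cohomology. The main results are the following:

- The controller of [7], once saturated, attains the smallest worst-case growth rate of the energy-norm error. Centralization and knowledge of the future give no improvement (Theorem 1).
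- For sheaves of anisotropy at most $\kappa$ (Definition 2), the squared rate per unit of target-link weight decays as $s^{-\beta}$ in the speed ratio $s$, with a constant depending only on $\kappa$. With bounded degrees and comparable weights, speed $O(N^{2/(\beta+2)})$ gives exact tracking (Theorem 2). These upper bounds extend to nonlinear edge potentials with the same Hessian bounds (Corollary 1).
- For every $\kappa>1$, both bounds are attained within this class up to constant factors (Theorem 3).
- For a finite library of linear relative-position sensors, a size-independent law holds exactly when the sensor kernels satisfy an invariance condition. Otherwise, some networks need speed of order $N$ merely to bring the error growth per link below a fixed constant (Theorem 4).

The closest analytic result is due to Cialdea and Maz'ya [11]. For real positive definite coefficients, they showed that $\partial_h(A^h\partial_h)$ is $L^p$-dissipative exactly when $(1/2-1/p)^2(\mu_1+\mu_m)^2\le\mu_1\mu_m$, where $\mu_1,\mu_m$ are the extreme eigenvalues of each $A^h$. The number $\beta+2$ is the upper endpoint of their range. The new elements here are a tail estimate at that endpoint on arbitrary graphs, the matching networks, and the consequences for tracking. The level-set argument is in the spirit of Gehring's lemma [12]. The worst-case networks are inspired by De Giorgi's rotationally symmetric example [9], and the Lyapunov argument adapts a standard variable-structure one (e.g., [2]).

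## II. Preliminaries

Let $G=(V,E)$ be a finite, simple, undirected graph, and let $N_i$ denote the set of neighbors of $i$. Sums over $E$ count each edge once, with an arbitrary orientation. Write $(a)_+\triangleq\max\{a,0\}$.

**Definition 1.** A *cellular sheaf* $\mathcal F$ on $G$ consists of finite-dimensional real inner product spaces $\mathcal F(i)$ and $\mathcal F(ij)$, called *stalks*, and linear *restriction maps* $\mathcal F_{i\trianglelefteq ij}:\mathcal F(i)\to\mathcal F(ij)$.

A *0-cochain* is an element $\mathbf x\in\bigoplus_i\mathcal F(i)$, and $\|\mathbf x\|_\infty\triangleq\max_i\|x_i\|$. The *Dirichlet energy* and the symmetric *sheaf Laplacian* $L_{\mathcal F}$ are defined by

$$
\mathcal E(\mathbf x)\triangleq\sum_{ij\in E}\|\mathcal F_{i\trianglelefteq ij}x_i-\mathcal F_{j\trianglelefteq ij}x_j\|^2=\mathbf x^\top L_{\mathcal F}\mathbf x .
$$

For a subgraph $G'$, the *relative cohomology* $H^0(G,G';\mathcal F)$ is the space of zero-energy cochains that vanish on $G'$.

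## III. Problem Formulation

### A. System Dynamics

Let $V=V_q\sqcup V_p$, where $V_q$ contains $N$ agents and $V_p$ contains the targets. Agent $i$ has state $q_i\in\mathcal F(i)$ and dynamics

$$
\dot q_i=g_i(q_i,t)u_i+\omega_i(t). \tag{1}
$$

The matrix $g_i$ is known and has full row rank, with right inverse $g_i^+$. The unknown measurable signal $\omega_i$ collects the drift and the disturbance along the trajectory. Target $k$ follows an unknown absolutely continuous path $p_k(t)\in\mathcal F(k)$.

**Assumption 1 (Speed limits).** There are constants $\overline\omega\ge0$ and $s>0$ such that, almost everywhere,

$$
\|\dot p_k\|\le1,\qquad \|\omega_i\|\le\overline\omega,\qquad \|g_iu_i\|\le\overline u\triangleq s+\overline\omega .
$$

Thus $s$ is the speed that an agent retains against the worst disturbance, in units of the target speed. In contrast to [7], the drift is assumed to be bounded.

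### B. Communication Topology

Edges between two targets do not affect the agents and are discarded. Let $G_p$ denote the subgraph consisting of the targets.

**Assumption 2.** Every agent is joined to some target by a path, and $H^0(G,G_p;\mathcal F)=0$.

**Definition 2.** Let $\kappa>1$. The sheaf has *anisotropy at most $\kappa$* if the restriction maps of every edge factor as

$$
\mathcal F_{i\trianglelefteq ij}=M_{ij}U_{i\trianglelefteq ij},\qquad \mathcal F_{j\trianglelefteq ij}=M_{ij}U_{j\trianglelefteq ij},
$$

where

- (a) $U_{i\trianglelefteq ij}$ is an isometric embedding if $i$ is an agent, and has operator norm at most one if $i$ is a target;
- (b) $A_{ij}\triangleq M_{ij}^\top M_{ij}$ satisfies $w_{ij}I\preceq A_{ij}\preceq\kappa w_{ij}I$ for some scalar $w_{ij}>0$.

**Example 1.** If $A_{ij}$ is the inverse noise covariance of a relative-position sensor, then $\sqrt\kappa$ bounds the ratio of its largest and smallest standard deviations. The maps $U$ can represent local frames, or the inclusion of a surface vehicle's state space in $\mathbb R^3$. They can also represent the projection of an aerial target onto the plane of a surface agent, as in the simulation of [7]. Links that project an *agent's* state are not covered by Definition 2 and are treated in Section VI-B.

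Two quantities of the scalar weighted graph are used. The *target-link weight* $S$ is the sum of $w_{ik}$ over all agent–target edges. The *resistance* $R$ is the least constant such that

$$
f_l^2\le R\sum_{ij\in E}w_{ij}(f_i-f_j)^2 \tag{2}
$$

for every agent $l$ and every $f:V\to\mathbb R$ that vanishes on $V_p$. Taking $f=1$ on $V_q$ gives $RS\ge1$. Summing along a path to a target gives $R\le N/\min w_{ij}$.

### C. Control Objective

Let $\mathcal H\triangleq L_{\mathcal F}[V_q,V_q]$ and $B\triangleq-L_{\mathcal F}[V_q,V_p]$. Assumption 2 gives $\mathcal H\succ0$. The *harmonic extension* of $\mathbf p$ is $\Phi\mathbf p$, where $\Phi\triangleq\mathcal H^{-1}B$. Define the tracking error $\mathbf e\triangleq\Phi\mathbf p-\mathbf q$ and the norm $\|\mathbf e\|_{\mathcal H}^2\triangleq\mathbf e^\top\mathcal H\mathbf e$. Completing the square yields

$$
\mathcal E(\mathbf q,\mathbf p)=\mathcal E(\Phi\mathbf p,\mathbf p)+\|\mathbf e\|_{\mathcal H}^2, \tag{3}
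$$

so $\|\mathbf e\|_{\mathcal H}^2$ is the disagreement in excess of the unavoidable minimum.

**Problem 1.** Determine the smallest worst-case growth rate of $\|\mathbf e(t)\|_{\mathcal H}$ that is achievable with speed $s$, and attain it with a decentralized controller.

Based on the subsequent analysis, define the *lag rate* and the *critical speed* as

$$
D(s)\triangleq\max_{\|\mathbf v\|_\infty\le1}\ \min_{\|\mathbf z\|_\infty\le s}\|\Phi\mathbf v-\mathbf z\|_{\mathcal H},\qquad
\Lambda\triangleq\max_{\|\mathbf v\|_\infty\le1}\|\Phi\mathbf v\|_\infty .
$$

Note that $D(s)=0$ if and only if $s\ge\Lambda$.

## IV. Control Design

Let $\mathbf x=(\mathbf q,\mathbf p)$. From its own relative measurements, agent $i$ forms

$$
\eta_i\triangleq\sum_{j\in N_i}\mathcal F_{i\trianglelefteq ij}^\top\big(\mathcal F_{i\trianglelefteq ij}x_i-\mathcal F_{j\trianglelefteq ij}x_j\big).
$$

In ensemble form, $\eta=\mathcal H\mathbf q-B\mathbf p=-\mathcal H\mathbf e$. The control input is designed as

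$$
u_i=-\min\{k_1\|\eta_i\|,\overline u\}\,g_i^+\frac{\eta_i}{\|\eta_i\|},\qquad k_1\in(0,\infty]. \tag{4}
$$

For finite $k_1$, set $u_i=0$ when $\eta_i=0$. Then (4) is the controller of [7] clipped at the speed limit, and the closed loop is globally Lipschitz in $\mathbf q$.

For $k_1=\infty$, the closed loop is understood as a differential inclusion in which $g_iu_i$ may take any value of norm at most $\overline u$ when $\eta_i=0$. Its right-hand side is bounded and upper semicontinuous in $\mathbf q$, with compact convex values. In both cases, solutions exist for all $t\ge0$.

## V. Stability Analysis

### A. Optimality of the Decentralized Controller

Let $c_1\triangleq N\overline u^2/(4k_1)$, with $c_1=0$ when $k_1=\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Under the controller (4), every trajectory satisfies*

$$
\|\mathbf e(t)\|_{\mathcal H}\le\|\mathbf e(0)\|_{\mathcal H}+D(s)\,t+\sqrt{2c_1t}.
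$$

*(b) Suppose $s>\Lambda$, and let $c_2\triangleq(s-\Lambda)\sqrt{\lambda_{\min}\{\mathcal H\}}$. Under (4), $\limsup_{t\to\infty}\|\mathbf e(t)\|_{\mathcal H}\le c_1/c_2$. If $k_1=\infty$, then $\mathbf e(t)=0$ for all $t\ge\|\mathbf e(0)\|_{\mathcal H}/c_2$.*

*(c) There are constant target velocities and disturbances, admissible under Assumption 1, such that every admissible input signal gives*

$$
\|\mathbf e(t)\|_{\mathcal H}\ge D(s)\,t-\|\mathbf e(0)\|_{\mathcal H}.
$$

*Proof.* Let $W\triangleq\frac12\|\mathbf e\|_{\mathcal H}^2$. Almost everywhere,

$$
\dot W=\eta^\top(\dot{\mathbf q}-\Phi\dot{\mathbf p}). \tag{5}
$$

At each time, choose $\mathbf z$ with $\|\mathbf z\|_\infty\le s$ and $\|\Phi\dot{\mathbf p}-\mathbf z\|_{\mathcal H}\le D(s)$. Substituting (1) and (4) into (5) yields

$$
\begin{aligned}
\dot W&=\eta^\top(\mathbf z-\Phi\dot{\mathbf p})+\sum_i\eta_i^\top(g_iu_i+\omega_i-z_i)\\
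&\le D(s)\|\mathbf e\|_{\mathcal H}+\sum_{i:\eta_i\ne0}\big(\overline u-k_1\|\eta_i\|\big)_+\|\eta_i\|\\
&\le D(s)\|\mathbf e\|_{\mathcal H}+c_1 .
\end{aligned}\tag{6}
$$

Hence $\frac{d}{dt}\|\mathbf e\|_{\mathcal H}\le D(s)+c_1/\|\mathbf e\|_{\mathcal H}$ whenever $\mathbf e\ne0$. Wherever $\|\mathbf e\|_{\mathcal H}$ exceeds the bound in (a), it exceeds $\sqrt{2c_1t}$ and so grows no faster than that bound. The two agree at $t=0$, which proves (a).

If $s>\Lambda$, take $\mathbf z=\Phi\dot{\mathbf p}$, so that $\|z_i\|\le\Lambda$. The same computation gives

$$
\dot W\le c_1-(s-\Lambda)\sum_i\|\eta_i\|\le c_1-c_2\|\mathbf e\|_{\mathcal H}. \tag{7}
$$

Thus $\frac{d}{dt}\|\mathbf e\|_{\mathcal H}\le c_1/\|\mathbf e\|_{\mathcal H}-c_2$ whenever $\mathbf e\ne0$, which proves (b).

For (c), assume $D(s)>0$, and let $(\mathbf v,\mathbf z^*)$ attain $D(s)$. Define $\xi\triangleq\mathcal H(\Phi\mathbf v-\mathbf z^*)/D(s)$. Optimality of $\mathbf z^*$ on a convex set gives $\xi^\top(\Phi\mathbf v-\mathbf z)\ge D(s)$ for all $\|\mathbf z\|_\infty\le s$. Therefore,

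$$
\xi^\top\Phi\mathbf v-s\sum_i\|\xi_i\|\ge D(s).
$$

Choose $\dot{\mathbf p}=\mathbf v$ and $\omega_i=-\overline\omega\,\xi_i/\|\xi_i\|$, with $\omega_i=0$ if $\xi_i=0$. Every admissible input then satisfies $\xi_i^\top\dot q_i\le s\|\xi_i\|$, so $\frac{d}{dt}\xi^\top\mathbf e\ge D(s)$. Integrating and using $|\xi^\top\mathbf e|\le\|\mathbf e\|_{\mathcal H}$ proves (c). ∎

Theorem 1 shows that $D(s)$ and $\Lambda$ are limits of the tracking task itself. It remains to determine their size.

### B. The Speed–Accuracy Law

Define

$$
\beta\triangleq\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2},\qquad
\theta\triangleq\frac1{\beta+2}=\frac{(\sqrt\kappa-1)^2}{2(\kappa+1)} .
$$

**Lemma 1.** *If $wI\preceq A\preceq\kappa wI$ with $w>0$, and $P$ is an orthogonal projection, then $\langle Ay,Py\rangle\le(1+1/\beta)\langle Ay,y\rangle$ for all $y$.*

*Proof.* Since $(A-wI)(\kappa wI-A)\succeq0$,

$$
2\sqrt\kappa\,w\|Ay\|\|y\|\le\|Ay\|^2+\kappa w^2\|y\|^2\le(\kappa+1)w\langle Ay,y\rangle,
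$$

which is the Kantorovich inequality. Because $2P-I$ is orthogonal,

$$
\langle Ay,Py\rangle\le\tfrac12\big(\langle Ay,y\rangle+\|Ay\|\|y\|\big)\le\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\langle Ay,y\rangle .
$$

The last constant equals $1+1/\beta$. ∎

Suppose that $\mathcal F$ satisfies Assumption 2 and has anisotropy at most $\kappa$. Fix $\|\mathbf v\|_\infty\le1$, and let $\mathbf x\triangleq(\Phi\mathbf v,\mathbf v)$. For each edge, define

$$
y_{ij}\triangleq U_{i\trianglelefteq ij}x_i-U_{j\trianglelefteq ij}x_j,\qquad
\gamma_{ij}(\tau)\triangleq U_{j\trianglelefteq ij}x_j+\tau y_{ij},\quad\tau\in[0,1].
$$

Spreading the energy of each edge uniformly along its segment defines a measure on $[0,\infty)$,

$$
\mu(X)\triangleq\sum_{ij\in E}\langle A_{ij}y_{ij},y_{ij}\rangle\,\big|\{\tau\in[0,1]:\|\gamma_{ij}(\tau)\|\in X\}\big| .
$$

Its total mass is $\mathcal E(\mathbf x)$. The tail $m(r)\triangleq\mu((r,\infty))$ is the energy carried at speeds above $r$. The next lemma takes the place of the maximum principle.

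**Lemma 2.** *For all $r\ge1$, $\;m(r)\le3(1+\beta)\,r^{-\beta}\mathcal E(\mathbf x)$.*

*Proof.* On any inner product space, let $\varphi_r(z)\triangleq(1-r/\|z\|)_+\,z$, with $\varphi_r(0)=0$. Define a cochain by $\psi_i\triangleq\varphi_r(x_i)$. Since $r\ge1$, it vanishes on the targets.

The identity $U_{i\trianglelefteq ij}\psi_i=\varphi_r(U_{i\trianglelefteq ij}x_i)$ holds at both ends of every edge. At an agent, $U$ is an isometry. At a target, both sides are zero. Since $L_{\mathcal F}\mathbf x$ vanishes on the agents,

$$
0=\psi^\top L_{\mathcal F}\mathbf x=\sum_{ij\in E}\int_0^1\Big\langle A_{ij}y_{ij},\frac{d}{d\tau}\varphi_r(\gamma_{ij}(\tau))\Big\rangle d\tau. \tag{8}
$$

A nonconstant segment meets the sphere of radius $r$ at most twice. Inside the sphere, the derivative in (8) is zero. Outside it,

$$
\frac{d}{d\tau}\varphi_r(\gamma_{ij})=y_{ij}-\frac r{\|\gamma_{ij}\|}Py_{ij}, \tag{9}
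$$

where $P$ is the orthogonal projection onto $\gamma_{ij}(\tau)^\perp$. Substituting (9) into (8) and applying Lemma 1 yields

$$
m(r)\le\Big(1+\frac1\beta\Big)rY(r),\qquad Y(r)\triangleq\int_{(r,\infty)}\frac{d\mu(\rho)}\rho. \tag{10}
$$

Let $Z(r)\triangleq\int_{(r,\infty)}(1-r/\rho)\,d\mu(\rho)=m(r)-rY(r)$. This function is Lipschitz on $[1,\infty)$, and $Z'=-Y$ almost everywhere. Thus (10) reads $\beta Z+rZ'\le0$, so $r^\beta Z(r)$ is nonincreasing. In particular,

$$
Z(r)\le r^{-\beta}\mathcal E(\mathbf x).
$$

Set $r_0\triangleq r\beta/(1+\beta)$. If $r_0\ge1$, then

$$
m(r)\le\frac{Z(r_0)}{1-r_0/r}\le(1+\beta)\Big(1+\frac1\beta\Big)^{\beta}r^{-\beta}\mathcal E(\mathbf x),
$$

and $(1+1/\beta)^\beta<3$. If $r_0<1$, then $r^\beta<3$, and the claim follows from $m(r)\le\mathcal E(\mathbf x)$. ∎

**Theorem 2.** *Let $\mathcal F$ satisfy Assumption 2 and have anisotropy at most $\kappa$. Then, for all $s>0$,*

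$$
D(s)^2\le3\kappa^2(1+\beta)\,S\,s^{-\beta},\qquad \Lambda\le6(\kappa RS)^\theta. \tag{11}
$$

*In particular, if all degrees are at most $d$ and $1\le w_{ij}\le2$, then $\Lambda\le6(2\kappa d)^\theta N^{2\theta}$.*

*Proof.* Fix $\mathbf v$ and $\mathbf x$ as above. Applying (3) with $\mathbf q=0$ gives

$$
\mathcal E(\mathbf x)+\|\Phi\mathbf v\|_{\mathcal H}^2=\mathcal E(0,\mathbf v)\le\kappa S. \tag{12}
$$

For $s<1$, the first bound in (11) follows from (12) by choosing $\mathbf z=0$.

For $s\ge1$, choose $z_i\triangleq x_i-\varphi_s(x_i)$, which has norm at most $s$. Let $t_{ij}(s)\in[0,1]$ be the measure of $\{\tau:\|\gamma_{ij}(\tau)\|>s\}$. The vector in (9) has norm at most $\|y_{ij}\|$, so

$$
\|\varphi_s(\gamma_{ij}(1))-\varphi_s(\gamma_{ij}(0))\|\le t_{ij}(s)\|y_{ij}\|.
$$

Consequently,

$$
\|\Phi\mathbf v-\mathbf z\|_{\mathcal H}^2\le\kappa\sum_{ij\in E}w_{ij}t_{ij}(s)^2\|y_{ij}\|^2\le\kappa\,m(s).
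$$

Lemma 2 and (12) give the first bound in (11).

For the second bound, fix an agent $l$ and let $r\triangleq\|x_l\|/2$. Since $RS\ge1$, it suffices to consider $r\ge1$. The function $f_i\triangleq(\|x_i\|-r)_+$ vanishes on the targets and has $f_l=r$. Its values at the two ends of an edge are the endpoint values of $(\|\gamma_{ij}\|-r)_+$, so $|f_i-f_j|\le t_{ij}(r)\|y_{ij}\|$. By (2), Lemma 2, and (12),

$$
r^2\le R\,m(r)\le3(1+\beta)\kappa RS\,r^{-\beta}.
$$

Since $3(1+\beta)\le3^{\beta+2}$, it follows that $r\le3(\kappa RS)^\theta$. The final claim uses $R\le N$ and $S\le2dN$. ∎

**Remark 1.** The bound on $D(s)^2/S$ does not involve the number of agents, the stalk dimensions, or the spectrum of $\mathcal H$. If sensor standard deviations vary with direction by at most a factor of two, then $\kappa=4$, $\beta=8$, and $2\theta=1/5$. For a factor of ten, $\beta=40/81$ and $2\theta=81/101$. If every $A_{ij}$ is a multiple of the identity, letting $\kappa\downarrow1$ gives $D(s)=0$ for all $s>1$. This recovers the maximum modulus principle $\Lambda\le1$.

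Because (11) is uniform over the edge weights, it also applies to nonlinear edge potentials, which are used for coordination in [6].

**Corollary 1.** *Let Assumption 1 and the hypotheses of Theorem 2 hold. Let*

$$
\Psi(\mathbf q,\mathbf p)\triangleq\sum_{ij\in E}\Psi_{ij}\big(U_{i\trianglelefteq ij}x_i-U_{j\trianglelefteq ij}x_j\big),\qquad\mathbf x=(\mathbf q,\mathbf p),
$$

*where each $\Psi_{ij}$ is of class $\mathcal C^2$ and $w_{ij}I\preceq\nabla^2\Psi_{ij}\preceq\kappa w_{ij}I$. Apply (4) with $\eta\triangleq\nabla_{\mathbf q}\Psi$, and let $W\triangleq\Psi(\mathbf q,\mathbf p)-\min\Psi(\cdot,\mathbf p)$. Then*

$$
\limsup_{t\to\infty}\frac{2W(t)}{t^2}\le3\kappa^3(1+\beta)S\,s^{-\beta}.
$$

*If $s>6(\kappa RS)^\theta$ and $k_1=\infty$, then $W$ vanishes after a finite time.*

*Proof.* The function $\Psi(\cdot,\mathbf p)$ is strongly convex with a modulus $\lambda>0$ independent of $\mathbf p$. Its minimizer $\mathbf q^*$ is therefore a $\mathcal C^1$ function of $\mathbf p$.

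Average each edge Hessian along the segment from $(\mathbf q^*,\mathbf p)$ to $(\mathbf q,\mathbf p)$. The averages define a linear sheaf of anisotropy at most $\kappa$ with the same $S$ and $R$. Denote its Laplacian blocks by $\bar{\mathcal H}$ and $-\bar B$. Then

$$
\eta=\bar{\mathcal H}(\mathbf q-\mathbf q^*),\qquad
\nabla_{\mathbf p}\Psi(\mathbf q,\mathbf p)-\nabla_{\mathbf p}\Psi(\mathbf q^*,\mathbf p)=-\bar B^\top(\mathbf q-\mathbf q^*).
$$

Hence $\dot W=\eta^\top(\dot{\mathbf q}-\bar{\mathcal H}^{-1}\bar B\dot{\mathbf p})$, which has the form (5). The Hessian bounds give $\|\mathbf q-\mathbf q^*\|_{\bar{\mathcal H}}^2\le2\kappa W$. Applying (6) and Theorem 2 to the averaged sheaf at each time yields

$$
\dot W\le\big(3\kappa^3(1+\beta)Ss^{-\beta}\big)^{1/2}\sqrt{2W}+c_1 .
$$

The first claim follows as in Theorem 1(a). The second follows from the first inequality in (7), the bound on $\Lambda$ in (11), and $\|\eta\|^2\ge2\lambda W$. ∎

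## VI. Worst-Case Networks

### A. Sharpness of the Exponents

**Theorem 3.** *For every $\kappa>1$, there are constants $c>0$ and $d$ with the following property. For every sufficiently large $N$, there is a sheaf of anisotropy at most $\kappa$ that satisfies Assumption 2 and has at most $N$ vertices, stalks $\mathbb R^2$, degrees at most $d$, and $1\le w_{ij}\le2$, for which*

$$
D(s)^2\ge c\,S\,s^{-\beta}\qquad\text{for all }1\le s\le cN^{2\theta}.
$$

*In particular, $\Lambda\ge cN^{2\theta}$.*

*Proof.* The constants implied by $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $\kappa$. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Define $a\in(0,\pi/4)$ by

$$
\cos2a=\frac{2\sqrt\kappa}{\kappa+1},\qquad\text{so that}\qquad\sin2a=\frac{\kappa-1}{\kappa+1},\quad\sin^2a=\theta .
$$

*Step 1: Weights from forces.* Prescribe a value $x_i\in\mathbb C$ at each vertex and a nonzero force $J_{ij}=-J_{ji}$ on each edge. The force $J_{ij}$ is regarded as the pull of $j$ on $i$. Suppose that it makes an angle $0$ or $2a$ with $y\triangleq x_j-x_i\ne0$. Then $J_{ij}=A_{ij}y$ for a symmetric matrix satisfying Definition 2(b), with

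$$
w_{ij}\asymp|J_{ij}|/|y|. \tag{13}
$$

For the angle $0$, take a multiple of the identity. For the angle $2a$, let $\hat y$ and $\hat J$ be the corresponding unit vectors. Since $|\cos(2a)\hat J-\hat y|=\sin2a$, there is a reflection $X$ with $\hat y+\sin(2a)X\hat y=\cos(2a)\hat J$. The matrix

$$
A_{ij}\triangleq\frac{|J_{ij}|}{|y|\cos2a}\big(I+\sin(2a)X\big)
$$

maps $y$ to $J_{ij}$ and has condition number $\kappa$.

Use $A_{ij}^{1/2}$ as the restriction map at both ends. If the pulls on every agent sum to zero, then $\mathbf x$ is the harmonic extension of its target values.

*Step 2: Rings and layers.* A *ring* with parameters $(n,r,F)$ consists of $n$ vertices whose values are equally spaced on the circle of radius $r$. The edges from the preceding ring will pull each vertex radially outward with force $F/n$. The edges to the following ring will pull it radially inward with the same force.

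For $n\ge n_0\triangleq\lceil\pi/a\rceil$, let $h\triangleq\pi/(2n)\le a/2$, and define

$$
\rho_n\triangleq\frac{\cos(a-h)}{\cos(a+h)},\qquad\sigma_n\triangleq\frac{\sin(a-h)}{\sin(a+h)}.
$$

Expanding the cosines into exponentials gives

$$
\rho_n\mathrm e^{2\mathrm ih}-1=\frac{\sin2h}{\cos(a+h)}\,\mathrm i\,\mathrm e^{\mathrm i(h-a)},\qquad
\rho_n^{-1}\mathrm e^{2\mathrm ih}-1=\frac{\sin2h}{\cos(a-h)}\,\mathrm i\,\mathrm e^{\mathrm i(h+a)}. \tag{14}
$$

Consider an edge from the value $r$ to the value $\rho_n^{\pm1}r\mathrm e^{2\mathrm ih}$. Let its pull on the first endpoint be $b\,\mathrm i\,\mathrm e^{\mathrm i(h+a)}$, where $b>0$. By (14), the angle between force and displacement is $2a$ for the exponent $+1$ and $0$ for the exponent $-1$. The inward radial pull on the first endpoint is $b\sin(a+h)$. The outward radial pull on the second endpoint is $b\sin(a-h)$. Such an edge and all its rotations and mirror images are called *slanted*.

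An *expanding layer* joins a ring $(n,r,F)$ to a ring of $n$ vertices and radius $\rho_nr$, offset by the angle $2h$. Each vertex is joined by slanted edges to the two vertices of the other ring at angular distance $2h$. The tangential pulls cancel by mirror symmetry. Choosing $2b\sin(a+h)=F/n$ gives the new ring the parameters $(n,\rho_nr,\sigma_nF)$.

A *transition layer* changes the number of vertices from $n$ to $2n$, or from $2n$ to $n$, and changes the radius from $r$ to $r/\rho_n$. Half of the vertices of the finer ring lie at angles midway between those of the coarser ring. Each of these receives two slanted edges. Each remaining vertex is aligned with a vertex of the coarser ring and is joined to it by one radial edge.

Since the radius decreases, a radial edge with scalar weight pulls its earlier endpoint inward and its later endpoint outward. Choose its force so that all vertices of the finer ring receive equal pulls, and then choose $b$ to match the given $F$. The new value of $F$ is $2\sigma_nF/(1+\sigma_n)$ when the number of vertices doubles, and $(1+\sigma_n)F/2$ when it halves. Both values lie in $[\sigma_nF,F]$.

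In either type of layer, all forces are $\asymp F/n$ and all displacements are $\asymp r/n$. By (13), all weights are $\asymp F/r$. Since $\log\rho_n$ and $\log\sigma_n$ are odd functions of $h$,

$$
\log\rho_n=\frac\pi n\tan a+O(n^{-3}),\qquad\log\sigma_n=-\frac\pi n\cot a+O(n^{-3}). \tag{15}
$$

*Step 3: The cascade.* Let $Q\triangleq\exp(\pi\tan a+\pi\cot a)$, so that $Q^\theta=\exp(\pi\tan a)$. Fix a positive integer $T$. For $1\le t\le T$, define

$$
d_t\triangleq\min\{t,T+1-t\},\qquad n_t\triangleq n_02^{\lfloor\log_2d_t\rfloor}.
$$

Start from a ring of targets with parameters $(n_0,1,Q^{T/2})$. All later vertices are agents. Stage $t$ consists of a transition layer if $n_t\ne n_{t-1}$, followed by $n_t$ expanding layers with $n_t$ vertices per ring.

Join the last ring to one further agent of value $0$, using the scalar weights $F/(n_0r)$, and count these edges in stage $T$. They balance the last ring, and the new agent is balanced by symmetry. Hence $\mathbf x$ is a harmonic extension of target values of norm one.

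The errors in (15) contribute $O(n_t^{-2})$ over the expanding layers of stage $t$. A transition layer changes $\log r$ and $\log F$ by $O(1/n_t)$, and each dyadic size occurs in a bounded number of transitions. Both contributions have sums bounded independently of $T$. Therefore, throughout stage $t$,

$$
r\asymp Q^{\theta t},\qquad w_{ij}\asymp Q^{T/2-t}. \tag{16}
$$

Stage $t$ has $O(n_t^2)$ edges, and all degrees are bounded.

*Step 4: Normalization of the weights.* Let $m_i$ be the least power of two that is at least $1$ and at least every weight incident to $i$. Replace vertex $i$ by $m_i$ copies, each with the value $x_i$.

Replace edge $ij$ by $m_{ij}\triangleq\max\{m_i,m_j\}$ paths, attached evenly to the copies at each end. Give each path $\ell_{ij}\triangleq\lceil m_{ij}/w_{ij}\rceil$ edges with matrix weight $(\ell_{ij}/m_{ij})A_{ij}$. Its interior vertices are new agents, whose values interpolate linearly between $x_i$ and $x_j$.

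The new scalar weights lie in $[1,2]$. Each path carries the force $J_{ij}/m_{ij}$, so each copy of $i$ receives $J_{ij}/m_i$. Thus every agent remains balanced. Assumption 2 holds because every agent is joined to a target and all weights are positive definite.

By (16), the ratios $m_{ij}/m_i$ are bounded, and so are the degrees. Moreover, $m_{ij}\ell_{ij}\asymp\max\{w_{ij},1/w_{ij}\}$. The number of vertices is therefore

$$
\lesssim\sum_{t=1}^Tn_t^2Q^{|T/2-t|}\lesssim Q^{T/2}\sum_{t=1}^Td_t^2Q^{-d_t}\lesssim Q^{T/2}.
$$

Also, $S\asymp Q^{T/2}$. Choose $T$ as large as possible subject to this vertex bound being at most $N$. Then $Q^{T/2}\asymp N$, and the last ring has radius $\asymp N^{2\theta}$.

*Step 5: The lag rate.* Let $1\le s\le cN^{2\theta}$, with $c$ small enough that the last ring has radius at least $2s$. Let $t$ be the first stage whose final ring has radius at least $2s$. By (16), $Q^{\theta t}\asymp s$.

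In the network of Step 3, send a scalar unit flow $I$ from the targets to this ring, distributed evenly over each intermediate ring. In a transition layer, half of the flow uses the radial edges. An edge of stage $t'$ carries $O(1/n_{t'})$, so

$$
\sum_{ij}\frac{I_{ij}^2}{w_{ij}}\lesssim\sum_{t'\le t}Q^{t'-T/2}\lesssim Q^{t-T/2}.
$$

Dividing the flow equally among the paths of Step 4 leaves this sum unchanged.

Let $\mathbf v$ denote the target values in the final network, and let $\|\mathbf z\|_\infty\le s$. Define $f_i\triangleq|x_i-z_i|$ on the agents and $f_k\triangleq0$ on the targets. Then $f\ge s$ on the chosen ring. Summation by parts and the Cauchy–Schwarz inequality yield

$$
s^2\le\Big(\sum_{ij}\frac{I_{ij}^2}{w_{ij}}\Big)\sum_{ij}w_{ij}(f_i-f_j)^2\lesssim Q^{t-T/2}\|\Phi\mathbf v-\mathbf z\|_{\mathcal H}^2 .
$$

Hence $D(s)^2\gtrsim S\,s^{2-1/\theta}=S\,s^{-\beta}$. Since $D(s)>0$ implies $\Lambda>s$, the bound on $\Lambda$ follows. ∎

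### B. Rank-Deficient Sensors

A *sensor library* is a finite set $\mathcal A$ of positive semidefinite $n\times n$ matrices whose sum $\Sigma$ is positive definite. In a *network over $\mathcal A$*, each edge carries a finite list of sensors from $\mathcal A$, with repetitions allowed. If their sum is $A_{ij}$, the edge measures $A_{ij}^{1/2}(x_i-x_j)$.

Target stalks are $\mathbb R^n$. The stalk of an agent is $\mathbb R^n$ modulo the common kernel of its sensors, with the quotient norm. For example, an agent with only horizontal sensors has a planar state. Let $L$ denote the total number of sensors on agent–target edges.

**Definition 3.** The library *splits* if $\Sigma^{-1}A'\ker A\subseteq\ker A$ for all $A,A'\in\mathcal A$.

**Theorem 4.** *Let $\mathcal A$ be a sensor library.*

*(a) If $\mathcal A$ splits, there are constants $C,\beta>0$ such that every network over $\mathcal A$ that satisfies Assumption 2 has $D(s)^2\le CLs^{-\beta}$ for all $s>0$, and $\Lambda\le C(NL)^{1/(\beta+2)}$.*

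*(b) If $\mathcal A$ does not split, there is $c>0$ such that, for every even $N$, some $N$-agent network over $\mathcal A$ satisfies Assumption 2 and has $D(s)^2\ge cL$ for all $s\le cN$. This network has degrees at most three and at most $|\mathcal A|+1$ sensors per edge.*

*Proof.* The change of coordinates $x\mapsto\Sigma^{1/2}x$ preserves energies and the splitting condition. It changes all stalk norms by factors bounded in terms of $\mathcal A$, which affects only the constants. Thus, assume $\Sigma=I$.

(a) Each $\ker A$ is invariant under every symmetric matrix $A'\in\mathcal A$. The orthogonal projections onto the kernels therefore commute with the library, and hence with each other. Their joint eigenspaces decompose $\mathbb R^n$ orthogonally into at most $n$ invariant blocks. On each block, every sensor is either zero or positive definite. Let $\kappa>1$ bound the condition numbers of the nonzero restrictions, and let $\beta$ be the corresponding exponent.

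The sheaf is an orthogonal direct sum with one summand per block. After zero edges and zero stalks are deleted, each summand has anisotropy at most $\kappa$. Each also satisfies Assumption 2, since a component without a target would carry a nonzero constant cochain of zero energy.

In each summand, $S\le L$ because every sensor satisfies $A\preceq I$. Also, $R=O(N)$ because the nonzero eigenvalues of the sensors are bounded below. Applying Theorem 2 to each summand with speed $s/\sqrt n$ proves (a).

(b) Choose $A,A'\in\mathcal A$ such that $K\triangleq\ker A$ is not invariant under $A'$. Let $P$ be the orthogonal projection onto $K$. By symmetry of $A'$, there is $\xi\in K^\perp$ with $PA'\xi\ne0$. Since $I+A'\succ0$, there is $\zeta\in K\setminus\{0\}$ with $P(I+A')\zeta=PA'\xi$. Equivalently, $(I+A')(\zeta-\xi)\in K^\perp$.

Take the path $0,1,\dots,N$, where vertex $0$ is a target. For odd $j$, let the edge $(j-1,j)$ carry the whole library, so that its weight is $I$. For even $j$, add one more copy of $A'$. These positive definite weights ensure Assumption 2. Set $x_0=0$ and

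$$
x_j-x_{j-1}\triangleq\begin{cases}\xi,&j\text{ odd},\\ \zeta-\xi,&j\text{ even}.\end{cases}
$$

The forces $J_j\triangleq A_{j-1,j}(x_j-x_{j-1})$ take two values, both in $K^\perp=\operatorname{im}A$. Set $J_{N+1}\triangleq0$. Join each agent $j$ to its own target through the sensor $A$, and give that target the value

$$
v_j\triangleq(I-P)x_j+A^+(J_j-J_{j+1}),
$$

where $A^+$ is the pseudoinverse. Then $J_j-J_{j+1}+A(x_j-v_j)=0$, so the agent values form the harmonic extension of the target values.

Since $(I-P)x_j\in\{0,\xi\}$, the vectors $\xi$ and $\zeta$ can be scaled, independently of $N$, so that all $\|v_j\|\le1$. However, $x_N=N\zeta/2$. For $\|\mathbf z\|_\infty\le s\le N\|\zeta\|/4$, summing along the path gives

$$
\|\Phi\mathbf v-\mathbf z\|_{\mathcal H}^2\ge\frac{\|x_N-z_N\|^2}N\ge\frac{N\|\zeta\|^2}{16}.
$$

Since $L=N+|\mathcal A|$, this proves (b). ∎

**Example 2.** In $\mathbb R^3$, let $\mathcal A$ consist of the horizontal projection used for surface–aerial links in [7], the identity, and a positive definite matrix $A$. The only nonzero kernel is the vertical axis. The library splits exactly when this axis is an eigendirection of $A$. If it is, the size-independent law holds. If $A$ couples altitude to horizontal position, however weakly, then some teams need speed of order $N$.

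## VII. Conclusion

This work determined the speed needed to track a harmonic extension on an undirected cellular sheaf with fully actuated first-order agents and bounded disturbances. The saturated sheaf Laplacian law attains the optimal worst-case lag rate. Over sheaves of anisotropy at most $\kappa$, the worst squared lag rate per unit of target-link weight has the exact order $s^{-4\sqrt\kappa/(\sqrt\kappa-1)^2}$ for $s\ge1$. With comparable weights and a sufficiently large fixed degree bound, the worst critical speed has the exact order $N^{(\sqrt\kappa-1)^2/(\kappa+1)}$. For finite libraries of relative-position sensors, a size-independent law holds precisely when the library splits.

The exponents are sharp over the whole class with a given $\kappa$, and a particular library may do better. Finding the exact exponent of a given split library remains open, as do the extensions to higher-order agents and directed sensing.
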